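\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\brs}[1]{\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\Psu}{P_{\mathrm{su}}}
\newcommand{\Pml}{P_{\mathrm{ML}}}

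\begin{document}

\title{When Do Binary Random Codebooks Beat Gaussian Ones? Sharp Energy Asymptotics for Unsourced Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Glebov, Rybin, Andreev and Frolov obtained nearly equal achievability bounds for the binary and the Gaussian codebook ensembles in unsourced random access. We determine asymptotically how much energy these ensembles need under the best decoder. A two-sided finite-length bound shows that the ensemble-average per-user error equals the error of a single-user random code, up to an explicit remainder. We evaluate it for frame length $n$ and $K\to\infty$ users with $K\le n/\ln^2 n$, at a fixed target error $\epsilon$ and a spectral efficiency bounded away from zero and infinity. This gives the minimal energy per bit with relative error $o(K^{-2}+K^{-1}n^{-1/2})$, which is enough to order the ensembles. For $\epsilon<1/2$ their order changes at an explicit number of users $K_*$ proportional to $\sqrt n$. The binary ensemble needs strictly more energy when $K/K_*$ is bounded below one, and strictly less when it is bounded above one. For $K\ge 2K_*$ it beats the i.i.d.\ ensemble of every other fixed symmetric sub-Gaussian law. Our lower bounds concern ensemble averages and do not apply to arbitrary codes.
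\end{abstract}

\section{Introduction}

\textit{Unsourced random access} (URA), introduced by Polyanskiy \cite{Pol17}, models a large population of devices that occasionally send short packets without a grant. The devices share one codebook, and the receiver has to list the messages that were sent but not their senders. The figure of merit is the energy per bit needed to keep the per-user probability of error (PUPE) below $\epsilon$ when $K$ users, each with one of $M$ messages, are active in a frame of $n$ channel uses.

For the Gaussian multiple-access channel (MAC), the usual benchmark is the random coding bound of \cite{Pol17}. It was sharpened for $K$ proportional to $n$ in \cite{ZPT19}, and later work is surveyed in \cite{ARF25}. For fixed $K$, Yavas, Kostina and Effros \cite{YKE21} proved a third-order achievability bound with spherical codebooks. The closest ensemble converse we know comes from sparse regression. Reeves, Xu and Zadik \cite{RXZ19} showed that, with a Gaussian matrix and a large enough signal-to-noise ratio, recovery passes from nothing to everything at a threshold that they located to first order. Korada and Montanari \cite{KM11} showed that the limiting mutual information per user of randomly spread CDMA does not depend on the law of the signature entries.

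Glebov, Rybin, Andreev and Frolov \cite{GRAF23} asked whether binary signaling restricts the energy efficiency of URA. They applied Fano's method of ``good'' regions to the Gaussian and the binary ensemble, and for $250$ users they obtained $1.210$~dB and $1.211$~dB. Two achievability bounds cannot tell how much is lost in the analysis, or which ensemble is the better one. We answer both questions for $K\to\infty$, $K\le n/\ln^2n$, fixed $\epsilon$, and spectral efficiency bounded away from zero and infinity. Our contribution is as follows.
\begin{itemize}
\item We give a good region that yields a converse for all decoders along with an achievability bound (Theorem~\ref{th:finite}, valid at every length). In the above regime the two bounds differ by $O(1/n)$.
\item We find the minimal energy per bit of the i.i.d.\ ensemble of any fixed symmetric sub-Gaussian law, up to and including the first terms that depend on its fourth cumulant (Theorem~\ref{th:energy}).
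\item Let $\rho=1-\binom MK^{-2/n}$ and $\epsilon<1/2$. To leading order, the logarithm of the ratio of the binary energy to the Gaussian energy is
\[
\frac{\rho^3}{6K^2}\br{1-\frac{K}{K_*}},\qquad K_*\sim\frac{\rho^{5/2}\sqrt n}{3Q^{-1}(\epsilon)}
\]
(Corollary~\ref{cor:cross}). The difference is tiny, as observed in \cite{GRAF23}, but for many users it is in favor of binary signaling.
\item The bounds of \cite{GRAF23} lose already in the $\sqrt n$ term, where they need $\sqrt{2\ln(1/\epsilon)}$ or more in place of $Q^{-1}(\epsilon)$ (Proposition~\ref{prop:chernoff}).
\end{itemize}
We know of no earlier converse for the PUPE of these ensembles that is tight beyond the first order. Ours limits every analysis of their average error. It does not cover other codes, such as those that keep a fraction of the users silent.

Several ingredients are borrowed. A truncated second moment under a null model is the method of \cite{RXZ19}, and we combine it with the Chen--Stein method \cite{AGG89}. The evaluation of the single-user error follows the approach to constant-order terms in \cite{Mou17}. Euler's constant, which appears in our expansion, also arises for single-user spherical codes \cite{Fourth26}. The entropy expansion \eqref{eq:CK} is, apart from its uniformity, a case of \cite{BCG13}.

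Section~\ref{sec:model} gives the system model. Section~\ref{sec:bounds} contains the bounds, their asymptotics and the comparison of the ensembles. Section~\ref{sec:num} evaluates the expansion at the parameters of \cite{GRAF23}.

\textsl{Notation}: vectors are boldface, sets are calligraphic, and $[M]=\{1,\dots,M\}$. Information is measured in nats. We write $\varphi$ and $Q$ for the standard normal density and tail function, $\varphi_{\bm\Sigma}$ for the centered normal density with covariance $\bm\Sigma$, and $\gamma$ for Euler's constant. A scalar density applied to a vector means the product over its coordinates. The letters $c$ and $A$ denote positive constants, which may differ from one argument to the next.

\section{System model}
\label{sec:model}

Each of $K$ active users sends $k=\log_2M$ bits with the common codebook $\bc_1,\dots,\bc_M\in\mathbb R^n$. For $\sT\subseteq[M]$ let $\bc_{\sT}=\sum_{m\in\sT}\bc_m$. The set $\sS$ of transmitted messages is uniform over the
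\[
N=\binom MK
\]
subsets of size $K$, and the channel output is
\[
\by=\bc_{\sS}+\bz,\qquad \bz\sim\mathcal N(\mathbf 0,\mathbf I_n).
\]
The decoder knows the codebook and outputs a set $\hat\sS$ of size $K$. The PUPE is $P_e=\E|\sS\setminus\hat\sS|/K$. Choosing the messages independently, as in \cite{Pol17,GRAF23}, changes $P_e$ by at most $K^2/M$, which affects none of our asymptotic results.

\begin{define}
Let $\xi$ be a symmetric random variable of unit variance with $\E e^{t\xi}\le e^{At^2}$ for some $A$ and all $t$, and let $\kappa=\E\xi^4-3$. The ensemble $\mathcal A_\xi(M,n,P)$ consists of codebooks whose $nM$ entries are independent copies of $\sqrt P\,\xi$.
\end{define}

The Gaussian ensemble $\mathcal G$ of \cite{GRAF23} has $\kappa=0$. The binary ensemble $\mathcal B$, with $\xi=\pm1$, has $\kappa=-2$, and every other law has $\kappa>-2$. We charge each ensemble its average energy $nP$ per codeword. Binary codewords have exactly this energy, so the convention can only favor their competitors.

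\begin{define}
Let $P_e^*$ be the ensemble average of the smallest PUPE that a decoder can attain. The minimal energy per bit of the ensemble is
\[
E_\xi=\inf\{nP/(2k):\ P_e^*\le\epsilon\}.
\]
\end{define}

The receiver can scale $\by$ and add noise, so $P_e^*$ does not increase with $P$. We write $\Pml$ for the ensemble average of $\Pr[\hat\sS\ne\sS]$ under maximum likelihood (ML) decoding, and we put
\[
s=KP,\qquad \rho=\frac{s}{1+s}.
\]

\begin{define}
A sequence of parameters $(n,K,M)$ is admissible if $K\to\infty$, $K\le n/\ln^2n$, and $n^{-1}\ln N$ stays in a compact subset of $(0,\infty)$.
\end{define}

In asymptotic statements, $\xi$ and $\epsilon$ are fixed and $s$ ranges over a fixed compact subinterval of $(0,\infty)$. We take it large enough to contain all limit points of $N^{2/n}-1$ in its interior. All estimates are uniform in $s$.

\section{Achievability and converse bounds}
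\label{sec:bounds}

We begin with the notation and the two tools used in the proofs. Let $f_t$ be the density of $\sqrt P(\xi_1+\dots+\xi_t)+Z$, where the $\xi_l$ are independent copies of $\xi$ and $Z\sim\mathcal N(0,1)$. Thus $f_0=\varphi$. For sets of messages with $|\sC|\le K$ and $|\sT|=K$ define
\[
I_{\sC}=\ln\frac{f_{K-|\sC|}(\by-\bc_{\sC})}{f_K(\by)},\qquad L_{\sT}=\frac{e^{I_{\sT}}}{N}.
\]
From now on $\sT$ and $\sT'$ have size $K$. We write $\sT'\sim\sT$ if they are distinct and intersect.

Let $\Pr_0$ and $\E_0$ refer to the null model, in which $\by$ has density $f_K$ and is independent of the codebook. Then $\E_0[L_{\sT}\mid\by]=1/N$. For any nonnegative function $G$ of a set, the output and the codebook,
\begin{equation}
\label{eq:change}
\E\,G(\sS)=\E_0\sum_{\sT}L_{\sT}\,G(\sT).
\end{equation}
The expected weight of the sets that overlap $\sT$ is
\begin{equation}
\label{eq:Gamma}
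\Gamma_{\sT}=\E_0\Big[\sum_{\sT'\sim\sT}L_{\sT'}\,\Big|\,\by,(\bc_m)_{m\in\sT}\Big]
=\frac1N\sum_{\emptyset\ne\sC\subsetneq\sT}\binom{M-K}{K-|\sC|}e^{I_{\sC}}.
\end{equation}
For a parameter $\eta>0$, we call $\sT$ \textit{good} if
\[
\Gamma_{\sT}\le\eta\max\{1,L_{\sT}\},
\]
and we let $\delta(\eta)$ be the probability that the transmitted set $\sS$ is not good.

\begin{remark}
Like the region of \cite{GRAF23}, this one involves no false codewords. It does not require $L_{\sS}$ to be large, however, and it does not restrict competitors disjoint from $\sS$. It can therefore hold with probability close to one even when errors are frequent, which makes it usable in a converse.
\end{remark}

\begin{lemma}[Chen--Stein bound, {\cite[Theorem 1]{AGG89}}]
\label{lem:stein}
Let $(B_\alpha)$ be finitely many indicator variables and $\lambda=\sum_\alpha\E B_\alpha$. Suppose that each $\alpha$ has a neighborhood $\mathcal D_\alpha\ni\alpha$ such that $B_\alpha$ is independent of $(B_\beta)_{\beta\notin\mathcal D_\alpha}$. Then
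\[
\Big|\Pr\Big[\sum_\alpha B_\alpha=0\Big]-e^{-\lambda}\Big|\le
\sum_\alpha\sum_{\beta\in\mathcal D_\alpha}\E B_\alpha\,\E B_\beta+\sum_\alpha\sum_{\beta\in\mathcal D_\alpha\setminus\{\alpha\}}\E[B_\alpha B_\beta].
\]
\end{lemma}

The second tool is the classical local Edgeworth expansion (see \cite{BR76}), with a small smoothing term so that it applies to discrete variables.

\begin{lemma}
\label{lem:edge}
For each $c>0$ there is $t_0>0$ with the following property. Fix an integer $d\ge1$. Let $\bm\zeta_1,\dots,\bm\zeta_n$ be independent centered vectors in $\mathbb R$ or $\mathbb R^2$, with characteristic functions $\psi_j$ and average covariance $\bm\Sigma\succeq c\mathbf I$. Assume that $n^{-1}\sum_j\E\norm{\bm\zeta_j}^{d+3}\le1/c$ and
\begin{equation}
\label{eq:cramer}
\int_{\norm{\bt}>t_0}e^{-\norm{\bt}^2/(2n^2)}\prod_j|\psi_j(\bt)|\,d\bt\le e^{-\sqrt n}.
\end{equation}
If $\mathbf g$ is an independent standard normal vector, then $n^{-1/2}(\sum_j\bm\zeta_j+\mathbf g/n)$ has density
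\[
\varphi_{\bm\Sigma}(\mathbf x)\Big(1+\sum_{l=1}^dn^{-l/2}\pi_l(\mathbf x)\Big)+O\big(n^{-(d+1)/2}\big)
\]
uniformly in $\mathbf x$. Here $\pi_l$ is a polynomial of degree at most $3l$ with bounded coefficients, and $\pi_1$ is the usual third-cumulant Edgeworth polynomial. The constants depend only on $c$ and $d$.
\end{lemma}

\begin{proof}
Apply Fourier inversion to $e^{-\norm{\bt}^2/(2n^2)}\prod_j\psi_j(\bt)$. For $\norm{\bt}\le n^{-1/2}\ln n$ all the $\psi_j$ are close to one, because $\max_j\E\norm{\bm\zeta_j}^2=O(\sqrt n)$. Expanding $\sum_j\ln\psi_j$ to order $d+2$ and exponentiating gives the stated terms and remainder. Next,
$|\psi_j(\bt)|^2\le1-\E(\bt^T\bm\zeta_j)^2+\frac43\E|\bt^T\bm\zeta_j|^3$.
Hence $\prod_j|\psi_j(\bt)|\le e^{-cn\norm{\bt}^2/4}$ for $\norm{\bt}\le t_0$, if $t_0$ is small. Together with \eqref{eq:cramer}, this shows that the remaining frequencies contribute less than any power of $1/n$.
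\end{proof}

\subsection{Reduction to a single user}

For $u>0$ define
\begin{equation}
\label{eq:Psu}
\lambda_u=\sum_{\sT}{\Pr}_0[L_{\sT}>u\mid\by],\qquad
\Psu=1-\E\int_0^\infty\big(1-e^{-\lambda_u}\big)\,du.
\end{equation}
The quantity $\Psu$ is the Poisson form of the ML error probability of a single-user code with $N$ \textit{independent} codewords, each distributed as $\bc_{\sS}$. It depends only on $N$ and the law of $(\bc_{\sS},\by)$.

\begin{theorem}
\label{th:finite}
For every ensemble $\mathcal A_\xi(M,n,P)$, every $K$, and every $\eta\ge K^2/M$,
\[
\Psu-\delta(\eta)-6\sqrt\eta\ \le\ P_e^*\ \le\ \Pml\ \le\ \Psu+\delta(\eta)+6\sqrt\eta .
\]
\end{theorem}

\begin{proof}
The middle inequality is clear, and we may assume $\eta\le1/3$. Put $\tL_{\sT}=L_{\sT}\ind{\sT\text{ is good}}$. By \eqref{eq:change},
\begin{equation}
\label{eq:mass}
\E_0\sum_{\sT}\tL_{\sT}\le1,\qquad \E_0\sum_{\sT}(L_{\sT}-\tL_{\sT})=\delta(\eta).
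\end{equation}
Let $\nu_{\sT}$ count the sets $\sT'\sim\sT$ with $L_{\sT'}\ge L_{\sT}$. When $\sT$ is good, Markov's inequality gives
\begin{equation}
\label{eq:nu}
\E_0[\nu_{\sT}\mid\by,(\bc_m)_{m\in\sT}]\le\Gamma_{\sT}/L_{\sT}\le\eta\max\{1,1/L_{\sT}\}.
\end{equation}

\textit{Step 1: no decoder does much better than the heaviest set.} By \eqref{eq:change},
\begin{equation}
\label{eq:ML}
1-\Pml=\E_0\max_{\sT}L_{\sT}\ge\E_0\max_{\sT}\tL_{\sT},
\end{equation}
while for any decoder, on average over the ensemble,
\[
1-P_e=\E_0\frac1K\sum_{m\in\hat\sS}\sum_{\sT\ni m}L_{\sT}\le\delta(\eta)+\E_0\max_m\sum_{\sT\ni m}\tL_{\sT}.
\]
Fix $m$ and let $\sT_m$ maximize $\tL_{\sT}$ among the sets containing $m$. Split the other sets containing $m$ into two groups.

A set with $\tL_{\sT}>1$ has $\nu_{\sT}\ge1$, as witnessed by $\sT_m$. So the total weight of such sets is at most
\[
R_1=\sum_{\sT}\tL_{\sT}\ind{\tL_{\sT}>1}\,\nu_{\sT}.
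\]
Let $r_m$ be the total weight of the sets with $\tL_{\sT}\le1$. For each such $\sT$, replacing the term $\tL_{\sT}$ of $r_m$ by $\tL_{\sT_m}$ shows that $r_m\le\sum_{\sT'\sim\sT}L_{\sT'}$. Therefore
\[
r_m^2\le R_2=\sum_{\sT}\tL_{\sT}\ind{\tL_{\sT}\le1}\sum_{\sT'\sim\sT}L_{\sT'}.
\]
Neither $R_1$ nor $R_2$ depends on $m$. By \eqref{eq:mass} and \eqref{eq:nu} we have $\E_0R_1\le\eta$, and by \eqref{eq:Gamma} and the definition of a good set we have $\E_0R_2\le\eta$. Thus
\begin{equation}
\label{eq:any}
1-P_e^*\le\E_0\max_{\sT}\tL_{\sT}+\delta(\eta)+\eta+\sqrt\eta.
\end{equation}

\textit{Step 2: the law of the heaviest set.} Condition on $\by$ and apply Lemma~\ref{lem:stein} to the indicators $\ind{\tL_{\sT}>u}$. Each is a function of the codewords of $\sT$, so the sets that intersect $\sT$ form a valid neighborhood. Let $\tilde\lambda_u$ be the sum of their conditional means. Then $\tilde\lambda_u\le1/u$ and $\int_0^\infty\tilde\lambda_u\,du\le1$.

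At most a fraction $K^2/M\le\eta$ of all sets intersect a given one. So the first sum in Lemma~\ref{lem:stein} is at most $\eta\tilde\lambda_u^2\le\eta\tilde\lambda_u/u$. In the second sum, charge each pair to its lighter member. By \eqref{eq:nu}, this sum is at most
\[
2\sum_{\sT}\E_0\big[\ind{\tL_{\sT}>u}\,\nu_{\sT}\mid\by\big]\le2\eta\max\{1,1/u\}\,\tilde\lambda_u .
\]
For $u\ge u_0=\sqrt{3\eta}$ we obtain
\[
\Big|{\Pr}_0\big[\max_{\sT}\tL_{\sT}>u\mid\by\big]-\big(1-e^{-\tilde\lambda_u}\big)\Big|\le\frac{3\eta}{u_0}\tilde\lambda_u .
\]
For $u<u_0$ the left side is at most one. Integration over $u$ and $\by$ gives
\begin{equation}
\label{eq:poisson}
\Big|\E_0\max_{\sT}\tL_{\sT}-\E\int_0^\infty\big(1-e^{-\tilde\lambda_u}\big)du\Big|\le2\sqrt{3\eta}.
\end{equation}
Finally, $0\le e^{-\tilde\lambda_u}-e^{-\lambda_u}\le\lambda_u-\tilde\lambda_u$. By \eqref{eq:mass}, the expected integral in \eqref{eq:poisson} therefore lies between $1-\Psu-\delta(\eta)$ and $1-\Psu$. The theorem follows from \eqref{eq:ML}, \eqref{eq:any} and \eqref{eq:poisson}, since $\eta+\sqrt\eta+2\sqrt{3\eta}\le6\sqrt\eta$.
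\end{proof}

\subsection{Minimal energy per bit}

\begin{theorem}
\label{th:energy}
Fix $\xi$ and $\epsilon\in(0,1)$. Let $q=Q^{-1}(\epsilon)$ and
\[
F_0(s)=\frac n2\ln(1+s)-q\sqrt{n\rho}+\frac12\ln n+\chi(\rho),
\]
where
\[
\chi(\rho)=\frac12\ln\big(\pi\rho(2-\rho)\big)+\frac{\rho+(2-\rho)q^2}{4}-\gamma .
\]
Along any admissible sequence, the equation $F_0(s)=\ln\binom MK$ has a unique root $s_0$ for large $n$. With $\rho_0=s_0/(1+s_0)$ and $\bar E=ns_0/(2Kk)$,
\begin{equation}
\label{eq:main}
\ln\frac{E_\xi}{\bar E}=\frac{\kappa^2\rho_0^3}{24K^2}+\frac{\kappa q\sqrt{\rho_0}}{4K\sqrt n}+o\br{\frac1{K^2}+\frac1{K\sqrt n}}.
\end{equation}
The same holds if $E_\xi$ is defined with $\Pml$ in place of $P_e^*$.
\end{theorem}

The proof needs three lemmas. They treat one channel use, the probability $\delta(\eta)$, and the quantity $\Psu$. Let $X=\sqrt P(\xi_1+\dots+\xi_K)$, $Y=X+Z$, and
\[
\iota=\ln\frac{\varphi(Z)}{f_K(Y)},\qquad w=\iota-\E[\iota\mid Y],\qquad V=\Var\iota,\qquad v=\Var w .
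\]
Let $C_t$ be the mutual information between $\sqrt P(\xi_1+\dots+\xi_t)$ and its sum with $Z$. In particular $C_0=0$ and $C_K=\E\iota$.

\begin{lemma}
\label{lem:letter}
As $K\to\infty$, uniformly for $s$ in any compact subset of $(0,\infty)$,
\begin{align}
C_K&=\frac12\ln(1+s)-\frac{\kappa^2\rho^4}{48K^2}+o(K^{-2}),\label{eq:CK}\\
V&=\rho+\frac{\kappa\rho^2}{4K}+o(K^{-1}),\label{eq:V}\\
v&=\frac{\rho(2-\rho)}2+O(K^{-1/2}),\qquad \E(\iota-C_K)^3=O(K^{-1/2}).\label{eq:v}
\end{align}
Moreover, $|\iota|\le A(1+X^2+Z^2)$, so each moment of $\iota$ and $w$ is bounded. For every $t_0>0$ there is $c>0$ such that, for large $K$,
\begin{equation}
\label{eq:smooth}
\sup_{\norm{\bt}\ge t_0}\big|\E e^{\iu(t_1\iota+t_2w)}\big|\le1-c,\qquad
\sup_{|t|\ge t_0}\E\big|\E[e^{\iu tw}\mid Y]\big|\le1-c .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar Y=Y/\sqrt{1+s}$ have density $p$, and put $g=\ln(p/\varphi)$. Since $\E[Z^2\mid Y]=1+f_K''(Y)/f_K(Y)$,
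\begin{equation}
\label{eq:iw}
\iota=\frac12\ln(1+s)+\frac{\bar Y^2-Z^2}{2}-g(\bar Y),\qquad
w=\frac12\Big(1-Z^2+(1-\rho)\frac{p''(\bar Y)}{p(\bar Y)}\Big).
\end{equation}
By Jensen's inequality, $e^{-s/2}\varphi(y)\le f_K(y)\le\varphi(0)$. This gives $|g(x)|\le A(1+x^2)$ and the bound on $|\iota|$.

The characteristic function of $\bar Y$ is $(\E e^{\iu t\xi\sqrt{\rho/K}})^Ke^{-(1-\rho)t^2/2}$. Expand the first factor in cumulants for $|t|\le\ln K$, and note that the second factor makes larger $|t|$ negligible. The odd cumulants vanish, so for every fixed $d$ Fourier inversion gives
\begin{equation}
\label{eq:local}
p(x)=\varphi(x)\Big(1+\frac{\kappa\rho^2}{24K}H(x)+\sum_{l=2}^{d-1}K^{-l}H_l(x)\Big)+O(K^{-d}),
\end{equation}
where $H(x)=x^4-6x^2+3$ and the $H_l$ are polynomials with bounded coefficients. For the same reason, \eqref{eq:local} may be differentiated any fixed number of times.

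Since $\bar Y$ is uniformly sub-Gaussian, we can choose $A$ so that $\{|x|>A\sqrt{\ln K}\}$ has probability $O(K^{-20})$ under both $p$ and $\varphi$. Take $d>A^2/2+3$. For $|x|\le A\sqrt{\ln K}$, \eqref{eq:local} gives
\begin{equation}
\label{eq:g}
g(x)=\frac{\kappa\rho^2}{24K}H(x)+O(K^{-3/2}),\qquad \frac{p''(x)}{p(x)}=x^2-1+O(K^{-1/2}).
\end{equation}
By the Cauchy--Schwarz inequality on the tail, the same estimates hold for $x=\bar Y$ in the $L^3$ norm. Also, each mixed moment of $(X,Z)$ equals its Gaussian value up to $O(1/K)$.

Write $\E g(\bar Y)=\E[g(\bar Y)+e^{-g(\bar Y)}-1]$. The tail contributes at most $\int(p|g|+p+\varphi)=o(K^{-2})$, the integral being over the tail. Elsewhere the integrand is $(1+o(1))g^2/2$. Since $\E H(\bar Y)^2\to24$, we get \eqref{eq:CK}.

The fourth cumulant of $\bar Y$ is $\kappa\rho^2/K$, and $\operatorname{Cov}(\bar Y^2,Z^2)=2(1-\rho)$. Hence
\[
\Var\frac{\bar Y^2-Z^2}{2}=\rho+\frac{\kappa\rho^2}{4K}.
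\]
For Gaussian $X$, the variable $H(\bar Y)$ is uncorrelated with every quadratic polynomial in $(X,Z)$. So $g(\bar Y)$ changes the variance only by $O(K^{-3/2})$, which proves \eqref{eq:V}. For Gaussian $X$, the variable $\bar Y^2-Z^2$ is symmetric, and $1-Z^2+(1-\rho)(\bar Y^2-1)$ has variance $2\rho(2-\rho)$. With \eqref{eq:iw} and \eqref{eq:g}, this proves \eqref{eq:v}.

For \eqref{eq:smooth} we use the following observation. Suppose that a law has a component of mass at least $c$ which is a mixture of uniform laws on intervals of length at least $c$. Then the modulus of its characteristic function is bounded away from one for $|t|\ge t_0$.

Let $(t_1,t_2)$ be a unit vector and fix $X=x$. By \eqref{eq:iw} and \eqref{eq:local}, the derivative of $t_1\iota+t_2w$ with respect to $z$ is, uniformly on compact sets,
\[
-(t_1+t_2)z+\big((1-\rho)t_1+(1-\rho)^2t_2\big)(x+z)+o(1).
\]
The map from $(t_1,t_2)$ to the two coefficients has determinant of modulus $\rho(1-\rho)$, so one coefficient is bounded away from zero. The modulus of the derivative is then bounded above and below on a square of fixed size around $(x,z)=(-1,1)$ or $(1,0)$. By the central limit theorem this square has probability bounded below, and the observation gives the first inequality.

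For the second, let $X'$ be a conditionally independent copy of $X$ given $Y$. Then
\[
\E\big|\E[e^{\iu tw}\mid Y]\big|^2=\E\exp\big[\iu t(X-X')\big(Y-(X+X')/2\big)\big].
\]
With respect to $P_X(dx)P_X(dx')\,dy$, the triple $(X,X',Y)$ has density $\varphi(y-x)\varphi(y-x')/f_K(y)$. This is bounded below on $[1,2]\times[-2,-1]\times[0,1]$. On that box the phase is linear in $y$ with slope of modulus at least $2|t|$, so the observation applies again.
\end{proof}

\begin{lemma}
\label{lem:good}
Along an admissible sequence, if $|\ln N-nC_K|\le n^{2/3}$ and $n$ is large, then $K^2/M\le n^{-2}$ and $\delta(n^{-2})\le1/n$.
\end{lemma}

\begin{proof}
For $1\le r\le t\le K$, let $U$ have density $f_{t-r}$, and let $X_r$ be an independent sum of $r$ codebook entries. Put
\[
\iota_{r,t}=\ln\frac{f_{t-r}(U)}{f_t(U+X_r)}.
\]
Then $\E\iota_{r,t}=C_t-C_{t-r}$ and $\E e^{-\iota_{r,t}}=1$. The function $\ln f_{t-r}(y)+y^2/2$ is convex, and $-(\ln f_{t-r})'(U)=\E[Z\mid U]$. Write $f_t(y)=\E f_{t-r}(y-X_r')$ with an independent copy $X_r'$ of $X_r$. Jensen's inequality and the tangent bound at $U$ give
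\[
\iota_{r,t}\le X_r\,\E[Z\mid U]+\tfrac12(X_r^2+rP).
\]
Both $X_r/\sqrt{rP}$ and $\E[Z\mid U]$ are uniformly sub-Gaussian. Hence $\E\iota_{r,t}\le rP$, and the positive part of $\iota_{r,t}/\sqrt{rP}$ has a bounded exponential moment. For $|\theta|\le\theta_0\le1$ and all real $x$, with $x_+=\max\{x,0\}$,
\[
e^{\theta x}-1-\theta x\le\theta^2\big(e^{-x}-1+x+x_+^2e^{\theta_0x_+}\big).
\]
For a small constant $\theta_0$ we conclude that
\begin{equation}
\label{eq:mgf}
\ln\E e^{\theta(\iota_{r,t}-\E\iota_{r,t})}\le A\theta^2r/K,\qquad|\theta|\le\theta_0 .
\end{equation}

The increment $C_t-C_{t-1}$ is the information about one entry when $t-1$ others act as noise. It does not increase with $t$, so $C_t$ is concave. Let $h=\lceil K/2\rceil$. By \eqref{eq:CK}, $C_h=\frac12\ln(1+s/2)+o(1)$, and so $2C_h-C_K$ is bounded away from zero. By concavity there is $c>0$ with
\[
C_K-C_{K-r}\le\frac rK(C_K-3c)\quad(r\le K-h),\qquad
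C_t\ge\frac tK(C_K+3c)\quad(t\le h).
\]

Let $\sC\subset\sS$ have size $r=K-t$ with $0<r<K$. Then $I_{\sC}$ is a sum of $n$ independent copies of $\iota_{r,K}$, and $I_{\sS}-I_{\sC}$ is such a sum for $\iota_{t,t}$. Put $b=(\ln N)/K$. Apply the Chernoff bound with \eqref{eq:mgf}, and a union bound over the at most $\min\{K^r,K^t\}$ sets of each size. Outside an event of probability $2\sum_{l\ge1}(Ke^{-c'n/K})^l$, where $c'>0$ is a constant, all such $\sC$ satisfy
\[
I_{\sC}\le r(b-cn/K)\quad\text{if }t\ge h,\qquad
I_{\sS}-I_{\sC}\ge t(b+cn/K)\quad\text{if }t<h .
\]
We have $M/K\le e^b\le eM/K$ and $\binom{M-K}{t}\le\min\{N(K/M)^r,M^t\}$. So \eqref{eq:Gamma} gives
\[
\Gamma_{\sS}\le\sum_{r\ge1}\big(eKe^{-cn/K}\big)^r+L_{\sS}\sum_{t\ge1}\big(K^2e^{-cn/K}\big)^t .
\]
Since $n/K\ge\ln^2n$, these two sums, the exceptional probability, and $K^2/M\le eKe^{-b}$ are all smaller than any power of $1/n$.
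\end{proof}

For the last lemma, put
\[
F(s)=nC_K-q\sqrt{nV}+\tfrac12\ln n+\chi(\rho),\qquad
\omega_n=\frac{(\ln n)^{3/2}}{\sqrt n},\qquad\omega=\omega_n+\frac1{\sqrt K}.
\]

\begin{lemma}
\label{lem:su}
Along an admissible sequence, if $|F(s)-\ln N|\le1$, then
\[
\Psu=\epsilon-\frac{\varphi(q)}{\sqrt{nV}}\big(F(s)-\ln N+O(\omega)\big).
\]
\end{lemma}

\begin{proof}
Let $U_1,U_2$ be uniform on $[0,1]$ and let $\Theta$ be standard exponential, independent of each other and of everything else. For any $G\ge0$, \eqref{eq:change} gives
\[
\E\int_0^\infty\lambda_uG(u,\by)\,du=\E_0\sum_{\sT}\int_0^{L_{\sT}}G(u,\by)\,du=\E\,G(U_1L_{\sS},\by).
\]
Take $G=(1-e^{-\lambda_u})/\lambda_u=\Pr[\Theta>U_2\lambda_u\mid\by]$. Then
\begin{equation}
\label{eq:rep}
\Psu=\Pr\brs{\Theta\le U_2\lambda_{U_1L_{\sS}}}.
\end{equation}
Write $I=I_{\sS}$ and $W=I-\E[I\mid\by]$. The pair $(I,W)$ is a sum of $n$ independent copies of $(\iota,w)$, and the summands of $W$ remain independent given $\by$. With $\tau=\ln(uN)$, \eqref{eq:change} also gives
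\begin{equation}
\label{eq:lambda}
\lambda_u=Ne^{-\tau}\,\E\big[e^{-(I-\tau)}\ind{I>\tau}\mid\by\big].
\end{equation}

\textit{Step 1: the conditional expectation.} A sum of $n$ i.i.d.\ variables, each of whose moments is bounded, is within $O(\sqrt{n\ln n})$ of its mean with probability $1-O(1/n)$. This follows by truncating at $n^{1/4}$ and using Bernstein's inequality. So, for a constant $A$ and any fixed $d$, the following hold with probability $1-O(1/n)$:
\begin{itemize}
\item $|I-nC_K|$ and $|W|$ are at most $A\sqrt{n\ln n}$, and $|\ln U_1|\le\ln n$;
\item $\Var(W\mid\by)=nv+O(\sqrt{n\ln n})$;
\item the average conditional absolute moment of order $d+3$ of the summands of $W$ is bounded.
\end{itemize}
By the second inequality of \eqref{eq:smooth}, the integral \eqref{eq:cramer} for the conditional laws has an exponentially small mean over $\by$. So \eqref{eq:cramer} also holds with probability $1-O(1/n)$.

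Apply Lemma~\ref{lem:edge} given $\by$, with $d$ so large that its remainder is negligible in the range below. After the smoothing, the conditional density of $W$ is
\[
\frac{1+O(\omega_n)}{\sqrt{2\pi nv}}\,e^{-x^2/(2nv)}\qquad\text{for }|x|\le2A\sqrt{n\ln n}.
\]
The smoothing term exceeds $n^{-1/2}$ in modulus with probability at most $2e^{-n/2}$. Up to this additive error, the expectation in \eqref{eq:lambda} lies between its smoothed versions at $\tau\pm n^{-1/2}$, multiplied by $e^{\mp2/\sqrt n}$. Values of $I-\tau$ above a large multiple of $\ln n$ contribute negligibly, and over the remaining values the density varies by a factor $1+O(\omega_n)$. Hence
\[
\ln\lambda_u=\ln N-\tau-\tfrac12\ln(2\pi nv)-\frac{(\tau-\E[I\mid\by])^2}{2nv}+O(\omega_n),
\]
uniformly for $|\tau-\E[I\mid\by]|\le\frac32A\sqrt{n\ln n}$.

\textit{Step 2: the outer probability.} Substitute $\tau=I+\ln U_1$ and put
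\[
\bar I=\frac{I-nC_K}{\sqrt{nV}},\qquad \bar W=\frac{W}{\sqrt{nv}},\qquad
x=\frac{nC_K+\frac12\ln(2\pi nv)-\ln N}{\sqrt{nV}} .
\]
Let $\Xi=\ln\Theta+\ln U_1-\ln U_2$, which has mean $-\gamma$ and finite variance. Outside an event of probability $O(1/n)$, the event in \eqref{eq:rep} reads
\begin{equation}
\label{eq:event}
\bar I\le-x-\frac{\bar W^2/2+\Xi+O(\omega_n)}{\sqrt{nV}} .
\end{equation}
The hypothesis gives $x=q+O(n^{-1/2})$. Since $\operatorname{Cov}(\iota,w)=v$, the squared correlation of $\bar I$ and $\bar W$ is $v/V=1-\rho/2+O(K^{-1/2})$. It is bounded away from one. By the first inequality of \eqref{eq:smooth}, Lemma~\ref{lem:edge} applies to $(\bar I,\bar W)$ with $d=2$, and the smoothing is absorbed in $O(\omega_n)$.

We integrate the resulting density over a square of side $O(\sqrt{\ln n})$, outside which both the true law and its expansion have mass $O(1/n)$. The half-plane $\bar I\le-x$ has probability $Q(x)+O(\omega/\sqrt n)$. Indeed, the contribution of $\pi_1$ is proportional to $\E(\iota-C_K)^3$, which is bounded in \eqref{eq:v}. Given $\Xi$, moving the boundary to that of \eqref{eq:event} adds
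\[
-\frac1{\sqrt{nV}}\int\varphi_{\bm\Sigma}(-x,y)\Big(\frac{y^2}2+\Xi\Big)dy+O\Big(\frac{\omega_n}{\sqrt n}+\frac{1+\Xi^2}{n}\Big),
\]
where $\bm\Sigma$ is the covariance of $(\bar I,\bar W)$. Under $\varphi_{\bm\Sigma}$, the second coordinate has conditional second moment $1-v/V+x^2v/V$ when the first equals $-x$. Averaging over $\Xi$, we find
\[
\Psu=Q(x)-\frac{\varphi(q)}{\sqrt{nV}}\Big(\frac{\rho+(2-\rho)q^2}{4}-\gamma\Big)+O\Big(\frac{\omega}{\sqrt n}\Big).
\]
By \eqref{eq:v} and the definitions of $F$ and $\chi$,
\[
\sqrt{nV}(x-q)=F(s)-\ln N-\Big(\frac{\rho+(2-\rho)q^2}{4}-\gamma\Big)+O(K^{-1/2}).
\]
Expanding $Q$ at $q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:energy}]
Any root of $F_0(s)=\ln N$ satisfies $\frac12\ln(1+s)=n^{-1}\ln N+o(1)$. On our compact interval, $F_0/n\to\frac12\ln(1+s)$ and $sF_0'(s)=(1+o(1))n\rho/2$. So the root exists and is unique.

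The function $F$ is continuous, and $F/n$ has the same uniform limit. For any constant $A$ we can therefore choose $s_\pm=s_0+o(1)$ with
\[
F(s_\pm)=\ln N\pm A\omega .
\]
At these two points, Theorem~\ref{th:finite} with $\eta=n^{-2}$ and Lemma~\ref{lem:good} show that $P_e^*$ and $\Pml$ equal $\Psu+O(1/n)$. If $A$ is large enough, Lemma~\ref{lem:su} shows that both are below $\epsilon$ at $s_+$ and above $\epsilon$ at $s_-$. Neither increases with $P$, so the minimal value of $s$ lies between $s_-$ and $s_+$.

By \eqref{eq:CK} and \eqref{eq:V},
\[
F(s)=F_0(s)-\frac{\kappa^2\rho^4n}{48K^2}-\frac{\kappa q\rho^{3/2}\sqrt n}{8K}+o\Big(\frac n{K^2}+\frac{\sqrt n}K\Big).
\]
The condition $K\le n/\ln^2n$ gives $\omega=o(\sqrt n/K)$. Hence
\[
F_0(s_\pm)-F_0(s_0)=\frac{\kappa^2\rho_0^4n}{48K^2}+\frac{\kappa q\rho_0^{3/2}\sqrt n}{8K}+o\Big(\frac n{K^2}+\frac{\sqrt n}K\Big).
\]
The left side equals $(1+o(1))\frac{n\rho_0}{2}\ln(s_\pm/s_0)$, and \eqref{eq:main} follows.
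\end{proof}

\subsection{Binary versus Gaussian codebook}

\begin{corollary}
\label{cor:cross}
Fix $\epsilon<1/2$ and an admissible sequence, and let $K_*=\rho_0^{5/2}\sqrt n/(3q)$. Let $E_{\mathcal B}$ and $E_{\mathcal G}$ be the minimal energies per bit of the binary and Gaussian ensembles. For all large $n$:
\begin{enumerate}
\item if $\limsup K/K_*<1$, then $E_{\mathcal B}>E_{\mathcal G}$;
\item if $\liminf K/K_*>1$, then $E_{\mathcal B}<E_{\mathcal G}$;
\item if $K\ge2K_*$ and $\xi$ is any fixed non-binary law as in Definition~1, then $E_{\mathcal B}<E_\xi$.
\end{enumerate}
\end{corollary}

\begin{proof}
With $\mu=K/K_*$, equation \eqref{eq:main} becomes
\[
\ln\frac{E_\xi}{\bar E}=\frac{\rho_0^3}{24K^2}\big(\kappa^2+2\kappa\mu+o(1+\mu)\big).
\]
The value of $\kappa^2+2\kappa\mu$ is $0$ for the Gaussian ensemble and $4(1-\mu)$ for the binary one. This gives the first two claims. For a law with $\kappa>-2$, it exceeds the binary value by $(\kappa+2)(\kappa+2+2(\mu-2))$. When $\mu\ge2$ this is at least a positive constant times $1+\mu$.
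\end{proof}

\begin{remark}
Two effects compete. A sum of $K$ binary symbols is slightly non-Gaussian, which costs about $n\rho^4/(12K^2)$ nats per frame by \eqref{eq:CK}. On the other hand, binary codewords have equal energies, and by \eqref{eq:V} the dispersion drops from $\rho$ to about $\rho-\rho^2/(2K)$. This gains about $q\rho^{3/2}\sqrt n/(4K)$ nats. The reduced dispersion is the one achieved by spherical codebooks in \cite{YKE21}. We do not claim that binary codebooks beat spherical ones.
\end{remark}

\subsection{Limit of the Chernoff-based bounds}

Let $X'$ be an independent copy of $X$, and put $\Delta_e=Z^2-(Y-X')^2$ and $\Delta_r=\alpha Y^2-Z^2+\beta$. In Theorems~1 and~2 of \cite{GRAF23}, the term for $K$ missed messages is the infimum over $\alpha,\beta$ of
\begin{equation}
\label{eq:source}
\binom{M-K}{K}\inf_{u_1,u_2>0}\big(\E e^{u_1\Delta_e+u_2\Delta_r}\big)^n+\inf_{u_3>0}\big(\E e^{-u_3\Delta_r}\big)^n .
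\end{equation}
The proof of Theorem~\ref{th:energy} shows that the true error crosses $\epsilon$ at $\ln N=nC_K-q\sqrt{nV}+O(\ln n)$. Since $q<\sqrt{2\ln(1/\epsilon)}$, the next statement shows that those bounds fall short by at least a constant times $\sqrt n$ nats.

\begin{proposition}
\label{prop:chernoff}
Fix $0<x<\sqrt{2\ln(1/\epsilon)}$. Along an admissible sequence, if $\ln N\ge nC_K-x\sqrt{nV}$ and $n$ is large, then \eqref{eq:source} exceeds a constant larger than $\epsilon$, for all $\alpha$ and $\beta$.
\end{proposition}

\begin{proof}
Choose $x<x_1<\sqrt{2\ln(1/\epsilon)}$ and put $\theta=x_1/\sqrt{nV}$. Let $\tilde P_{XY}$ have density proportional to $e^{-\theta\iota}$ with respect to $P_{XY}$. Under $\tilde P$, let $X'$ be a conditionally independent copy of $X$ given $Y$, so that $\tilde\E\Delta_e=0$. By Lemma~\ref{lem:letter}, $|\iota|$ has a bounded exponential moment. The relative entropies therefore satisfy
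\begin{align*}
D_1&=D(\tilde P_{XY}\|P_{XY})=\tfrac12\theta^2V+O(\theta^3),\\
D_2&=D(\tilde P_{XYX'}\|P_{XY}\times P_X)\le2D_1+\tilde\E\iota=C_K-\theta V+O(\theta^2),
\end{align*}
where the inequality follows from the chain rule. We use the bound $\E e^G\ge\exp(\tilde\E G-D(\tilde P\|P))$. If $\tilde\E\Delta_r\ge0$, the first term of \eqref{eq:source} is at least $N(1-K^2/M)e^{-nD_2}$, which tends to infinity. Otherwise the second term is at least $e^{-nD_1}$, which tends to $e^{-x_1^2/2}>\epsilon$.
\end{proof}

\section{Numerical results}
\label{sec:num}

We evaluate Theorem~\ref{th:energy} for the example reported in \cite{GRAF23}: $n=30000$, $k=100$, $K=250$ and $\epsilon=0.05$. We use the normalization $E_b/N_0=nP/(2k)$ of \cite{Pol17}. The remainder in \eqref{eq:main} is dropped and its constants are not explicit, so the values in this section are approximations and not bounds.

Here $\ln N\approx16194.6$ and $q\approx1.645$, which gives $s_0\approx1.988$, $\rho_0\approx0.665$ and $\bar E\approx0.77$~dB. The values in \cite{GRAF23} are $1.210$~dB for the Gaussian ensemble, $1.211$~dB for the binary ensemble, and $1.154$~dB for the bound of \cite{Pol17}. The expansion thus suggests that about $0.44$~dB can be gained by a better analysis of these ensembles, and that a larger gain requires a different ensemble.

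At this spectral efficiency $K_*\approx13$, so $250$ users is well above the crossover. For $\kappa=-2$ the two terms of \eqref{eq:main} are $7.9\cdot10^{-7}$ and $-1.5\cdot10^{-5}$. Their sum amounts to an advantage of about $6\cdot10^{-5}$~dB for the binary ensemble, far smaller than the slack in either bound.

The case of a fixed payload, where $K$ is proportional to $n$, is left open. There a positive fraction of the users fail individually, so the reduction to a single user is no longer tight. It would be interesting to know whether the binary ensemble keeps its advantage in that regime.

\end{document}
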